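# On the Decidability of Local First-Order Logic with Dependent Data Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite unordered structures whose elements have several data fields, where a value can be tested for equality with values of the same field. The fields may be related by an arbitrary set Δ of functional dependencies. We determine for which Δ the local first-order logic of radius 1, with unrestricted outer quantification, has a decidable satisfiability problem. This is the case exactly when, for all fields $i,j,k,l$, the set Δ implies one of $ij\to k$, $ij\to l$, $ik\to j$ and $jl\to i$. The same criterion governs finite satisfiability of two-variable logic, even with arbitrary additional binary relations. The decidability proof extracts finite models from nonstandard models of arithmetic and gives no complexity bound.

## 1 Introduction

Data logics describe structures whose elements carry values from an infinite domain, such as the identifiers, inputs and outputs of processes. When values are only tested for equality, each data field amounts to an equivalence relation, and decidability is usually charted by counting these relations. Full first-order logic is undecidable with two of them [13]. Finite satisfiability of two-variable logic is decidable with two [16, 14] and undecidable with three [15].

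Bollig, Sangnier and Stietel proposed to bound the distance at which values are compared, instead of the number of variables. Their logic of radius 1 is decidable with two fields, even with one comparison between different fields [2, 4]. For any number of fields, they proved it decidable when all outer quantifiers are existential [3]. That fragment cannot impose a property on the view of every element, as specifications of distributed algorithms normally do. We ask when many fields and unrestricted quantification can be combined.

The fields of a specification are seldom independent. A thread determines its process, and a sender and a receiver may determine a session. Such *functional dependencies* affect decidability. Fiuk, Kieroński and Michielini [7] showed that two-variable logic is decidable with one chain of nested equivalences of any length, and undecidable with two independent chains of length two.

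We classify all sets Δ of functional dependencies, for finite structures and comparisons within a field. Satisfiability of the local logic of radius 1 is decidable if and only if

> for all fields $i,j,k,l$, the set Δ implies one of $ij\to k$, $\ ij\to l$, $\ ik\to j$, $\ jl\to i$.

The same holds for two-variable logic with arbitrary additional unary and binary relations (Theorems 2 and 3). The decidable cases include any number of fields of which every two determine the rest, and a nested chain of any length together with one unconstrained field. They remain decidable under Presburger constraints on the sizes of the predicates and on the numbers of values. We do not treat comparisons between different fields, and we obtain no complexity bound.

Most of the work is on the decidable side. The numbers of classes in a model satisfy nonlinear constraints: with two fields, there are at most $yz$ distinct pairs if the fields take $y$ and $z$ values. Systems of such inequalities were solved by Givan, McAllester, Witty and Kozen [9]. Here they arise inside unboundedly many classes, at several levels of nesting, and the classes have to be glued without creating forbidden intersections. We show that a model which is finite in the sense of some model of Peano arithmetic can be turned into a finite one. Unsatisfiability is therefore always provable in Peano arithmetic, which yields an algorithm.

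Our thick sets adapt the asymptotic overapproximations used for vector addition systems by Guttenberg, Czerwiński and Lasota [11]. Copying parts of a model and exchanging their links is familiar from two-variable logic with counting (see [17]). Two-variable logic with both local and global arithmetic constraints is studied in [1]. Other borrowed ideas are credited where they are used.

**Outline.** Section 2 defines the structures, the logics and the criterion. Section 3 proves decidability when the criterion holds, and Section 4 proves undecidability when it fails.

## 2 Structures and first-order logic

### 2.1 Data structures

Let Σ be a finite set of unary predicates and let $D\ge1$. A *$D$-data structure* is a tuple $\mathfrak A=(A,(P_\sigma)_{\sigma\in\Sigma},f_1,\dots,f_D)$, where $A$ is finite and nonempty, $P_\sigma\subseteq A$ and $f_i:A\to\mathbb N$. The indices $1,\dots,D$ are the *fields*. The *label* of an element is the set of predicates it satisfies. All structures in this paper are *typed*, meaning that different fields take disjoint sets of values. We write $a\sim_i b$ for $f_i(a)=f_i(b)$.

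A *functional dependency* $U\to i$ holds if any two elements that agree on the set of fields $U$ also agree on $i$. Let Δ be a set of dependencies. A set of fields is *closed* if it contains $i$ whenever it contains $U$ and $U\to i$ belongs to Δ. We write $\mathrm{cl}(U)$ for the least closed superset of $U$. Then Δ implies $U\to i$ exactly when $i\in\mathrm{cl}(U)$.

A *zigzag* of Δ consists of fields $i,j,k,l$, possibly with $k=l$, such that Δ implies none of
$$ij\to k,\qquad ij\to l,\qquad ik\to j,\qquad jl\to i .$$
The existence of a zigzag can be tested in polynomial time.

**Example 1.** The empty set has a zigzag exactly when $D\ge3$.

Suppose that every dependency has a single field on its left, so that Δ preorders the fields. There is a zigzag exactly when there are three pairwise incomparable fields or two mutually incomparable strict chains of two fields.

Suppose instead that Δ only declares keys, that is, sets that determine all fields. Join two distinct fields if together they contain no key. There is no zigzag exactly when this graph is a disjoint union of stars.

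### 2.2 First-order logic

The formulas of dFO are given by
$$\psi::=\sigma(x)\mid x\sim_i y\mid x=y\mid\psi\vee\psi\mid\neg\psi\mid\exists x.\psi ,$$
with the usual semantics. We write FO² for the two-variable fragment, extended with arbitrary binary relation symbols. A model of an FO² sentence is a data structure together with an interpretation of these symbols.

For a logic $\mathcal F$, the problem DataSat$(\mathcal F,\Delta)$ asks whether a given sentence of $\mathcal F$ has a model that satisfies Δ. The signature is part of the input.

### 2.3 Local first-order logic

We specialise the definitions of [3] to typed structures. The *1-view* $\mathfrak A|_a^1$ is obtained from $\mathfrak A$ by giving a fresh value of its own to every field $i$ of every element $b$ with $f_i(b)\ne f_i(a)$. The logic 1-Loc-dFO is given by
$$\varphi::=\langle\!\langle\psi\rangle\!\rangle^1_x\mid x=y\mid\varphi\vee\varphi\mid\neg\varphi\mid\exists x.\varphi ,$$
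where $\psi$ is a dFO formula with no free variable other than $x$. The formula $\langle\!\langle\psi\rangle\!\rangle^1_x$ holds at $a$ if $\mathfrak A|_a^1\models\psi(a)$.

**Example 2.** Consider messages with a sender, a receiver and a nonce, any two of which determine the third. These dependencies have no zigzag. The sentence
$$\forall x.\langle\!\langle\,\exists y.(x\sim_3y\wedge\neg\, x\sim_1y)\wedge\exists y.(x\sim_2y\wedge\mathrm{ack}(y))\,\rangle\!\rangle^1_x$$
says that every nonce is used by two senders and that every receiver gets an acknowledgement.

**Remark 1.** In [4], the view of $a$ keeps only the elements that share a value with $a$. Our results also hold for this variant. Those elements are definable in our view, and the local formulas of Section 4 inspect no others.

## 3 Decidability results

We first reduce satisfiability to a counting problem over a lattice. We then solve that problem by induction on the lattice.

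### 3.1 Preliminary results: from formulas to spaces

Let $L$ be a finite lattice with bounds $0\neq1$. An *$L$-space* is a nonempty finite set $A$ with a symmetric map $d:A^2\to L$ such that $d(a,b)=0$ iff $a=b$, and
$$d(a,c)\le d(a,b)\vee d(b,c).$$
These are lattice-valued ultrametric spaces, as in [5]. The inequality says exactly that each relation $d(a,b)\le p$ is an equivalence. Its classes $[a]_p$ are the *classes of level $p$*, or *$p$-classes*.

Let $L_\Delta$ consist of the closed sets, ordered by reverse inclusion, and a new least element $0$. The join of two closed sets is their intersection. A structure satisfying Δ is an $L_\Delta$-space in which the distance between distinct elements is the set of fields on which they agree. Every $L_\Delta$-space arises in this way, because "$a=b$ or $i\in d(a,b)$" is an equivalence for each $i$.

Let $M$ be a finite commutative monoid. In an *$M$-weighted* space every element has a weight in $M$, and the weight of a class is the sum of the weights of its elements. The *census* $\pi(A)\in\mathbb N^{L\times M}$ gives the number of classes of each level and weight. A *Presburger set* is a set of integer vectors definable in $(\mathbb Z,+,<)$. The *census problem* for $L$ asks, given $M$ and a Presburger set $X$, whether some $M$-weighted $L$-space has its census in $X$.

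To reach this problem we use *class formulas*
$$\theta::=\sigma\mid\neg\theta\mid\theta\vee\theta\mid\Diamond_p^{\ge t}\theta ,$$
where $\Diamond_p^{\ge t}\theta$ holds at $a$ if at least $t$ elements of $[a]_p$ satisfy θ. Whether θ holds everywhere in some labelled space is an instance of the census problem. Indeed, add a predicate for each subformula, and let the weight of a class count its elements of each label up to the largest threshold. The correctness of the labelling, and the truth of θ everywhere, then amount to forbidding certain weights at each level.

Class formulas count elements at distance *at most* $p$. To count those at distance exactly $p$, we use sunflowers, in the spirit of [6]. In a labelled $L_\Delta$-space, a *sunflower of radius $u$* is a set of equally labelled elements at pairwise distance $u$. A subset $R$ of a class $C$ is a *$t$-kernel* if, for each $b\in C\setminus R$, there is a $u$ such that $R\cap[b]_u$ contains a sunflower of radius $u$ and size $t+D+1$ with the label of $b$.

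**Lemma 1.** Every class has a $t$-kernel whose size is bounded by a computable function of $t$, $D$ and $|\Sigma|$. If $R$ is a $t$-kernel of a $p$-class $C$ and $a\in C$, then $R$ and $C$ have, up to threshold $t$, equally many elements of each label at distance exactly $p$ from $a$.

*Proof.* Scan $C$ and add each element to $R$, unless $R$ already contains a sunflower as required for it. The result contains no sunflower of size $t+D+2$, since the last member would not have been added. Ramsey's theorem bounds its size.

Suppose that $b\in C\setminus R$ and $d(a,b)=p$. Consider the sunflower of radius $u$ provided for $b$. Its members agree with $a$ on the fields in $p$. On the fields in $u\setminus p$ they agree with $b$, hence not with $a$. On every other field their values are pairwise distinct. So all but at most $D+1$ of them are at distance exactly $p$ from $a$. ∎

**Lemma 2.** DataSat(1-Loc-dFO, Δ) and DataSat(FO², Δ) reduce to the census problem for $L_\Delta$, uniformly in Δ. This remains true with an additional Presburger constraint on the numbers $|P_\sigma|$ and $|f_i(A)|$.

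*Proof.* Suppose that boundedly many elements of each $p$-class are numbered by new predicates $r_{p,n}$, each used at most once in the class. For $u\le p$, the formula
$$\Diamond_u^{\ge1}r_{p,n}\wedge\bigwedge_{v<u}\neg\Diamond_v^{\ge1}r_{p,n}$$
says that element number $n$ of the current $p$-class is at distance exactly $u$ from the current element. Evaluating it at another numbered element gives the distance between the two. Hence a class formula can state that the numbered elements form $t$-kernels for the original labels. By Lemma 1, class formulas can then count, up to $t$, the elements of each label at each exact distance.

*Local logic.* In the view of $a$, we have $b\sim_i c$ iff $b=c$ or both elements agree with $a$ on $i$. So the view is definable without quantifiers from unary information, namely the labels and the distances to $a$. By quantifier elimination for monadic logic, $\langle\!\langle\psi\rangle\!\rangle^1_x$ is effectively a Boolean combination of the counts above. The outer sentence is again monadic and is expressed with the operators $\Diamond_1^{\ge t}$.

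*Two-variable logic.* Put the sentence in Scott normal form $\forall x\forall y\,\alpha\wedge\bigwedge_{n=1}^t\forall x\exists y\,\beta_n$. Take a model, label its elements with their atomic 1-types, and choose witnesses for every element. We arrange the witnesses in layers, as in [10, 7].

For a $p$-class $C$ with $p>0$, let $R_1$ be a bounded $t$-kernel. Obtain $R_2$ from $R_1$, and $R_3$ from $R_2$, by adding for each member its witnesses at distance exactly $p$. For $a\in C\setminus R_2$, Lemma 1 lets us map its witnesses at distance $p$ injectively to members of $R_1$ with the same 1-types and at the same distance from $a$. Copy the 2-types onto these pairs. No member of $R_1$ used such a pair as a witness pair. No pair is changed twice, since it determines $p$ and $C$. We thus get a model in which all witnesses at distance $p$ for elements of $C$ lie in the bounded set $R_3$.

Number the elements of each $R_3$. Let every element announce, through new predicates, its 2-type with each numbered element of its $p$-class at distance exactly $p$. A class formula can check the following conditions.

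- The announced 2-types agree with the 1-types, with the distances, and with any announcement for the reverse pair.
- The 1-types satisfy $\alpha(x,x)$, and the announced 2-types satisfy α in both directions.
- Every element finds its witnesses in itself or in its announced pairs.
- Any two distinct elements admit some 2-type that agrees with their 1-types and distance and satisfies α in both directions. This check uses a second family of kernels.

Every labelled space that passes these checks can be completed to a model.

Both reductions preserve the unary predicates and the data. The numbers $|P_\sigma|$ and $|f_i(A)|$ are linear functions of the census. ∎

### 3.2 Dependencies without a zigzag

Call $g\le v$ a *cut of $v$* if $g$ is comparable with every element below $v$. A lattice is *tame* if, for all $v$ and $v'$, the meet $v\wedge v'$ is a cut of $v$ or of $v'$. Sublattices of a tame lattice are tame.

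**Lemma 3.** If Δ has no zigzag, then $L_\Delta$ is tame.

*Proof.* Otherwise there are $x\le v$ and $z\le v'$, both incomparable with $y=v\wedge v'$. None of $x,y,z$ is $0$, so all three are closed sets. We have $x\not\le y\vee z$, as otherwise $x\le v\wedge v'$. Likewise $z\not\le x\vee y$. We can therefore choose
$$i\in(x\cap y)\setminus z,\quad j\in(y\cap z)\setminus x,\quad k\in x\setminus y,\quad l\in z\setminus y .$$
These fields form a zigzag. ∎

**Lemma 4.** A tame lattice $L$ with at least three elements has elements $m<q<1$ such that $L'=L\setminus(m,q]$ satisfies
$$p\le m\quad\text{or}\quad p\vee r=1\qquad\text{for all }p\in L'\text{ and }r\in(m,q].\tag{1}$$
Moreover, $L'$ and $K=[m,q]$ are smaller tame lattices.

*Proof.* For a coatom $q$, let $c(q)$ be its largest cut other than $q$. We claim that some coatom $q$ satisfies $q\wedge q'\le c(q)$ for all other coatoms $q'$.

Otherwise there is an infinite sequence of coatoms with $q_{n+1}\neq q_n$ and $q_n\wedge q_{n+1}>c(q_n)$. This meet is not a cut of $q_n$, so it is a cut of $q_{n+1}$. Hence $c(q_n)<c(q_{n+1})$ for all $n$, which is impossible.

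Take $q$ as claimed and put $m=c(q)$. The only coatom above an element $r\in(m,q]$ is $q$. So $p\vee r\ne1$ implies $p\le q$. If $p\in L'$, this gives $p\le m$, because $m$ is a cut. This proves (1). By (1), the members of $L'$ below such an $r$ are below $m$, and the only one above $r$ is $1$. Thus $L'$ is a sublattice. ∎

Fix such a decomposition. The *items* of an $L'$-space $(A',d')$ are its $m$-classes. Two items are *apart* if every element of one is at distance $1$ from every element of the other. An *assembly* is an $L'$-space whose items are partitioned into *pieces*, each equipped with a distance $d_K$ that makes it a $K$-space. A *conflict* is a pair of distinct items in one piece that are not apart.

**Lemma 5.** The $L$-spaces correspond to the assemblies without conflicts. The classes with levels in $L'$ are those of the $L'$-space, and the classes with levels in $K$ are those of the pieces.

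*Proof.* Given an $L$-space, obtain $d'$ by replacing all distances in $(m,q]$ with $1$. Take the $q$-classes as pieces, with $d_K([a]_m,[b]_m)=m\vee d(a,b)$. Conversely, given an assembly without conflicts, put $d(a,b)=d_K([a]_m,[b]_m)$ if these are distinct items of one piece, and $d(a,b)=d'(a,b)$ otherwise.

In both directions, (1) gives the following. For $p\in L'$, the relations $d\le p$ and $d'\le p$ coincide. For $p\in K$, we have $d(a,b)\le p$ iff the two items lie in one piece at distance at most $p$. So all the required relations are equivalences. ∎

### 3.3 Nonstandard spaces and pumps

Fix an ω-saturated model $\mathcal N$ of Peano arithmetic. An object is *internal* if it is coded as a finite object in $\mathcal N$, and *standard* if it is finite in the ordinary sense. An internal space has a census, whose coordinates may be infinite numbers of $\mathcal N$.

Lattices, monoids, dimensions, affine maps and Presburger formulas are always standard, and affine maps have integer coefficients. "Finitely many" has its ordinary meaning. The integers of $\mathcal N$ form an elementary extension $\mathcal Z$ of $(\mathbb Z,+,<)$, so it makes sense to say that a Presburger set contains an internal vector.

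**Cones and thick sets.** Let $x\in\mathcal Z^n$. Give a linear form λ the sign $+$, $-$ or $0$ according as $\lambda(x)$ is positive infinite, negative infinite or finite. A *cone of $x$* is the set of all $w\in\mathbb Z^n$ at which finitely many chosen forms take these signs. Finite intersections of cones of $x$ are cones of $x$. If $h$ is affine with linear part $\vec h$, then the preimage under $\vec h$ of a cone of $h(x)$ is a cone of $x$.

A set $R\subseteq\mathbb Z^n$ is *thick at $x$* if there are a Presburger set $X\ni x$ and a cone $O$ of $x$ such that, for all standard $y\in X$ and $w\in O$,
$$y+tw\in R\quad\text{for all sufficiently divisible }t.$$
This means for all positive multiples $t$ of some positive integer, which may depend on $y$ and $w$.

**Lemma 6.** Let $h$ be an affine map.

1. Every cone $O$ of $x$ is nonempty. There is a cone of $h(x)$ all of whose members have a positive multiple in $\vec h(O)$.
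2. Sets thick at $x$ are nonempty and are closed under supersets and finite intersections. Every Presburger set containing $x$ is thick at $x$.
3. The image under $h$ of a set thick at $x$ is thick at $h(x)$. The preimage of a set thick at $h(x)$ is thick at $x$.

*Proof.* The groups $\mathcal Z/\mathbb Z$ and $\mathbb Q$ are nontrivial divisible ordered abelian groups. The theory of such groups is complete and eliminates quantifiers. The sign conditions defining $O$ hold of $x$ modulo $\mathbb Z$, so they have a rational solution, which can be scaled to an integer one. Next, the formula $\exists w\,(O(w)\wedge\vec h(w)=v)$ is equivalent to a quantifier-free formula that holds of $h(x)$ modulo $\mathbb Z$. The forms occurring in it define the required cone. This proves (1).

A Presburger set containing $x$ contains a set $X\ni x$ defined by a conjunction of congruences and inequalities $\lambda\ge c$. None of these forms λ has sign $-$, so $X$ and the cone they define witness thickness. The other assertions follow from the definitions and (1). ∎

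**Ports and pumps.** A *port* of a weighted internal space $A$ is a pair $(s,u)$, with *centre* $s\in A$ and level $0<u<1$. Let $Z$ be a finite list of ports. The *marks* of a class are the ports $(s,u)$ such that it meets $[s]_u$. Its *colour* consists of its weight and its marks. The vector $\pi(A,Z)$ counts classes by level and colour.

The *frame* of $(A,Z)$ consists of the levels of the ports, the distances between their centres, the weights of all classes containing a centre, and the weight of $A$. It is a standard object.

A *pump* for $(A,Z)$ is an extension of $A$ to a weighted space $A\cup W$, with finitely many new elements, such that:

- every old class keeps its weight, although it may gain elements;
- every $b\in W$ is either *remote*, that is, at distance $1$ from all of $A$, or has a *gate* $(s,u)\in Z$, meaning that
$$d(b,a)=u\vee d(s,a)\quad\text{for all }a\in A.\tag{2}$$

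The classes contained in $W$ are *new*. The *vector* of the pump counts them by level and colour.

**Lemma 7.** A pump can be attached to any internal space with ports that has the same frame, and it has the same vector there. It changes neither the frame nor the colours of old classes. Thus pumps can be attached repeatedly, and the result does not depend on their order.

*Proof.* Let $B$ be the other space, and identify corresponding centres. Keep the distances within $W$, keep remote elements remote, and define the other distances to $B$ by (2).

Triangle inequalities involving a single element of $W$ are immediate. Let $b,b'\in W$ have gates $(s,u)$ and $(s',u')$. In $A\cup W$ we have
$$d(b,b')\le u\vee d(s,s')\vee u',\qquad u'\vee d(s',s)\le d(b',b)\vee u .$$
For $a\in B$, these give $d(b,b')\le d(b,a)\vee d(a,b')$ and $d(b',a)\le d(b',b)\vee d(b,a)$, respectively. If $b'$ is remote instead, the only nontrivial inequality follows from $1=d(b',s)\le d(b',b)\vee u$. If both are remote, there is nothing to check.

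An old class of level $p<1$ that gains an element $b$ contains the centre of the gate of $b$. It therefore gains the same elements as the corresponding class of $A$. Its weight belongs to the frame, so it is preserved, and the same holds for the whole space. No old class gains a mark, since a port class containing $b$ also contains that centre. The new classes and their colours are the same over $A$ and over $B$.

Finally, elements of two different pumps end up at distance $u\vee d(s,s')\vee u'$, or at distance $1$ if one is remote, in either order of attachment. ∎

**Flags.** To *flag* an internal set $U\subseteq A$ is to enlarge the monoid so that weights also count, up to threshold 2, the elements inside $U$ and those outside $U$. A space *imitates* $A$ if its census agrees with $\pi(A)$ on all finite coordinates and is positive on the others. This is a Presburger condition satisfied by $\pi(A)$.

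If $U$ is a $p$-class, then the flagged elements of an imitation again form one $p$-class. In particular, if we flag the centres and the classes of some ports, then every imitation has corresponding ports with the same frame. Its census by colours is a linear function of its flagged census.

We can now state the result proved by induction.

**Proposition 1.** Let $L$ be tame, let $M$ be a finite commutative monoid, and let $A$ be an internal $M$-weighted $L$-space.

- **(P)** There are a finite list $Z$ of ports and a cone of $\pi(A,Z)$ such that every member of the cone has a positive multiple that is the vector of a pump.
- **(T)** The set of censuses of standard $M$-weighted $L$-spaces is thick at $\pi(A)$.

Suppose first that $L=\{0,1\}$. Choose $e\ge1$ such that $eg+eg=eg$ for all $g\in M$. If a weight $g$ occurs infinitely often, adding $e$ elements of weight $g$ preserves the total weight. This proves (P), with no ports and the cone defined by the coordinate forms. Each map $n\mapsto ng$ is ultimately periodic, also in $\mathcal N$. So the standard censuses form a Presburger set containing $\pi(A)$, which proves (T).

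In Sections 3.4–3.6 we assume $|L|\ge3$. We take $L'$ and $K$ from Lemma 4 and assume the proposition for both of them and for all monoids. We regard $A$ as an assembly over an $L'$-space $A'$.

### 3.4 Classifying the pieces

For a frame $F$ of $K$-spaces, let $Q_F\subseteq\mathbb N^{K\times M}$ be the set of vectors of its pumps, with marks forgotten. By Lemma 7, it is a monoid.

A *kind* of rank $r$ is a triple $(F,c,V)$, where $F$ is a frame, $c\in\mathbb N^{K\times M}$, and $V$ is a matrix over $\mathbb N$ with $r$ linearly independent columns. We require that, for all $z\in\mathbb N^r$ and $\zeta\in\mathbb N_{>0}^r$,
$$V(z+t\zeta)\in Q_F\quad\text{for all sufficiently divisible }t.\tag{3}$$
An internal $K$-space $B$ *has* this kind, with *coordinates* $y\ge0$, if it has ports with frame $F$ and $\pi(B)=c+Vy$. For a kind κ, we write $V_\kappa$ and $Q_\kappa$ for its matrix and its monoid.

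**Lemma 8.** If a Presburger set $X$ contains $\pi(B)$, then $B$ has a kind with $c+V\mathbb N^r\subseteq X$.

*Proof.* Put $x=\pi(B)$. By (P) for $K$ and Lemma 6, there are ports of $B$, with some frame $F$, and a cone $O$ of $x$ whose members have positive multiples in $Q_F$. We may assume that no form defining $O$ has sign $-$.

Intersect $X$ with $\mathbb N^{K\times M}$, with the equations $\lambda=\lambda(x)$ for the defining forms of sign $0$, and with the inequalities $\lambda\ge0$ for those of sign $+$. Every Presburger set of nonnegative vectors is a finite union of sets $c+V\mathbb N^r$ with linearly independent columns [8, 12]. Choose one that contains $x$. For forms of sign $0$ we have $\lambda V=0$. For the others, $\lambda V$ is nonnegative and nonzero. Hence $V\zeta\in O$ for every positive ζ.

The monoid $H=\{z\in\mathbb Z^r:Vz\in Q_F\}$ thus contains a positive multiple of every positive vector. So $H-H\supseteq e\mathbb Z^r$ for some $e\ge1$. Let $z=h_1-h_2$ with $h_1,h_2\in H$, and let ζ be positive. Choose $t_0\ge1$ such that $t_0\zeta-h_2$ is positive, and then $n\ge1$ with $n(t_0\zeta-h_2)\in H$. We get $nt_0\zeta\in H$ and
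$$z+nt_0\zeta=h_1+n(t_0\zeta-h_2)+(n-1)h_2\in H .$$
So $z+t\zeta\in H$ for all positive multiples $t$ of $nt_0$. It remains to replace $V$ with $eV$, and to shift $c$ according to the residues modulo $e$ of the coordinates of $x$. ∎

Having a given kind is definable in $\mathcal N$. By Lemma 8 and saturation, finitely many kinds suffice for all pieces of $A$. Choose such a finite list, with an internal assignment of a kind to each piece, so that the multiset of ranks is minimal in the multiset order. Then:

> (∗) For each kind in the list and each of its coordinates, some piece assigned that kind has an infinite value in that coordinate.

Indeed, otherwise the maximum of this coordinate, which exists in $\mathcal N$, is finite. The censuses of these pieces then lie in a Presburger set covered by finitely many affine spaces of dimension $r-1$. Lemma 8 and saturation replace the kind with finitely many kinds of smaller rank, contradicting minimality.

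Call a piece *named* if its kind is assigned to only finitely many pieces. From now on, κ ranges over the other kinds. For each named piece $B$, fix ports $Z_B$ by (P) for $K$, and put $x_B=\pi(B,Z_B)$. A port $(I,u)$ of $B$ gives a port $(s,u)$ of $A$, by choosing $s\in I$. We also take a port $(s,q)$ whose class is $B$. Let $Z_1$ list all these ports of $A$.

The next lemma lets us transmit to $A'$ the absence of conflicts in a given piece.

**Lemma 9.** Let $G$ be an internal union of pairwise apart items of $A'$. We can flag $G$ and finitely many other sets so that the following holds. In every $L'$-space whose census has its support within that of $A'$, the elements flagged $G$ form a union of pairwise apart items.

*Proof.* For each $u\le m$, flag a set consisting of one *$u$-representative* from each $u$-class inside $G$. The weights then record three facts.

- Each item is entirely inside $G$ or entirely outside it.
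- Each $u$-class meeting $G$ contains a $u$-representative.
- A class of level $p<1$ contains at most one $(p\wedge m)$-representative.

The last fact holds in $A'$ because two such representatives would lie in one item, hence in one $(p\wedge m)$-class. In any space where these facts hold, two elements of $G$ at distance $p<1$ have the same $(p\wedge m)$-representative, so they lie in one item. ∎

We call this operation *guarding* $G$. Flag in $A'$ the class of each port in $Z_1$, and guard each named piece. Apply (P) for $L'$ to the resulting weighted space. It gives ports $Z_2$, and we put $x'=\pi(A',Z_2)$. Let $Z$ consist of $Z_1$ and $Z_2$.

The *tags* are the classes $[s]_p$ of $A'$ with $(s,u)\in Z_2$ and $u\le p<1$. They have counterparts in every space with the same frame. An item *has* the tags it meets. These determine its $Z_2$-marks. Distinct items of a piece have disjoint sets of tags, because they are apart.

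Let $\hat\pi(B)$ be the census of a piece $B$ in which weights also record tags. We regard vectors of $\mathbb N^{K\times M}$ as supported on the coordinates with no tags. The *pattern* of $B$ is the restriction of $\hat\pi(B)$ to the other coordinates. By disjointness there are finitely many patterns. The difference $\hat\pi(B)-\pi(B)$ depends only on the pattern.

**Lemma 10.** There are finitely many standard tagged $K$-spaces $B_\tau$, each with a designated kind, and an internal assignment of a *sort* τ to each unnamed piece $B$, with the following properties. The space $B_\tau$ has the pattern of $B$, its designated kind is the kind κ assigned to $B$, and
$$\hat\pi(B)=\hat\pi(B_\tau)+V_\kappa z_B\quad\text{for some internal }z_B\ge0.\tag{4}$$

*Proof.* Fix a kind and a pattern. Let $Y$ be the upward closure of the set of coordinate vectors of standard tagged spaces with this kind and pattern. By Dickson's lemma, $Y$ has finitely many minimal elements, so it is a Presburger set. Choose a space $B_\tau$ for each minimal element.

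Suppose that a piece with this kind and pattern had coordinates outside $Y$. Record its tags in its weights, and flag the centres and classes of ports witnessing its kind. By (T) for $K$ and Lemma 6, it has a standard imitation with the same kind and pattern and with coordinates outside $Y$. This contradicts the definition of $Y$. ∎

Discard unused sorts. Let $n_\tau$ be the number of pieces of sort τ. Call τ *common* if $n_\tau$ is infinite, and *rare* otherwise. Each kind κ has some number $e_\kappa\ge1$ of common sorts. Let $z_\kappa$ be the sum of the vectors $z_B$ over the pieces of kind κ. By (∗), all coordinates of $z_\kappa$ are infinite.

A *template* is a copy of some $B_\tau$, possibly enlarged by a pump for the frame of its kind, with no tags on the added elements. Its elements are called *slots*. A template has the pattern of a piece of $A$. Hence its slots have disjoint sets of tags, and a slot with tag $[s]_u$ has all the tags $[s]_p$ with $u\le p<1$.

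Finally, collect the parameters in one vector
$$\xi=\big(x',(x_B)_B,(n_\tau)_\tau,(z_\kappa)_\kappa\big).$$
We have $\pi(A,Z)=h(\xi)$ for an affine map $h$. At levels in $L'$, the counts are read from $x'$, with the flags giving the $Z_1$-marks. At levels in $K$, they are given by
$$\sum_Bx_B+\sum_\tau n_\tau\hat\pi(B_\tau)+\sum_\kappa V_\kappa z_\kappa+c_0.\tag{5}$$
Here tags are replaced by the corresponding $Z_2$-marks, and the classes of a named piece also receive the mark of that piece. The standard vector $c_0$ corrects for the finitely many classes of named pieces that have $Z_2$-marks. Both descriptions apply at level $m$. We call the resulting equations the *balance equations*.

### 3.5 Building pumps

Choose a cone $O$ of ξ such that every $\omega=(w',(w_B),(\nu_\tau),(\zeta_\kappa))$ in $O$ has the following properties.

- It is zero on the finite coordinates of ξ and positive on the others.
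- It satisfies the balance equations without their constant terms.
- The vectors $w'$ and $w_B$ lie in the cones provided by (P).

By (3), every member of $O$ has a positive multiple that is *ready*, in this sense: $w'$ and the $w_B$ are vectors of pumps $W'$ and $W_B$, and $\zeta_\kappa=e_\kappa\zeta'_\kappa$ for an integer vector with $V_\kappa\zeta'_\kappa\in Q_\kappa$. Fix a ready ω.

For each common sort τ of kind κ, let $B_\tau^+$ be $B_\tau$ enlarged by a pump with vector $V_\kappa\zeta'_\kappa$. A *batch* consists of one copy of $B_\tau^+$ and $\nu_\tau-1$ copies of $B_\tau$ for every common τ, together with one copy of each $W_B$. We call the elements of the $W_B$ slots too, and give colours to all slots as in (5). By the balance equations, there is a colour-preserving bijection between the slots of a batch and the new items of $W'$.

Number these slots consecutively, and let $N$ exceed their number. A *round* is the following operation.

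1. Attach $N$ copies of $W'$ to the $L'$-space.
2. Take $N$ batches. Attach their copies of $W_B$ to the named pieces, and add their templates as new pieces.
3. Fill slot $j$ of batch $i$ with the corresponding item in copy $i+j \bmod N$ of $W'$.

Every new item is used once, and the items of a new piece come from different copies of $W'$.

An item *fits* a slot of a template if they have the same colour and every tag of the item is a tag of the slot. We state the next lemma in a form that also serves in Section 3.6.

**Lemma 11.** Take an $L'$-space with ports that has the frame of $(A',Z_2)$ and whose census by colours has the same support as $x'$. After attaching finitely many copies of $W'$, the following hold.

1. The items flagged by a named piece are pairwise apart. The new ones among them consist of remote elements.
2. Old items that were apart remain apart.
3. A new item fits every template slot of its colour.
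4. Two items that fit distinct slots of a template are apart, provided one is new and the other contains no element of the same copy of $W'$.

*Proof.* The support of the census does not change, since $w'$ is supported within it.

(1) Apartness follows from Lemma 9. Suppose that an element of a new flagged item had a gate $(s,u)$. The class $[s]_u$ has kept its weight, so it contains an old element with the same flag. This contradicts apartness.

(2) Let $I$ and $J$ be such items, and take $b\in I$ and $b'\in J$ with $b$ new. The gate $(s,u)$ of $b$ satisfies $u\le m$ and $s\in I$. If $b'$ is old, then $d'(b,b')\ge d'(s,b')=1$. If $b'$ is new and $d'(b,b')=p<1$, then $[b]_p$ has the marks of both gates. Some $p$-class had this colour before pumping. That class met both $I$ and $J$, a contradiction.

(3) Suppose that an element $b$ of the item lies in a tag of level $p$. By (2) in the definition of a pump, this tag is $[s]_p$, where $(s,u)$ is the gate of $b$ and $u\le p$. The item has the mark $(s,u)$. So the slot has the tag $[s]_u$, and therefore $[s]_p$.

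(4) We may regard the copy containing the new item as attached last. Suppose that an element $b$ of this item is at distance $p<1$ from an element $a$ of the other. Then $b$ has a gate $(s,u)$, and $p=u\vee d'(s,a)$. Both items have the tag $[s]_p$. This is impossible, because their slots have disjoint sets of tags. ∎

**Lemma 12.** Property (P) holds for $A$, with the ports $Z$.

*Proof.* Perform one round on $A$. By Lemma 11 there is no conflict: part 1 covers the named pieces, part 2 the other old pieces, and parts 3 and 4 the new pieces. Lemma 5 gives an $L$-space extending $A$.

Old classes with levels in $L'$ keep their weights, because $W'$ is a pump. In particular, old items do. Since each $W_B$ is a pump, old classes with levels in $K$ keep their weights too.

It remains to find the gates. Let $b$ be a new element and let $a\in A$.

- *$b$ lies in an old item.* Its gate $(s,u)$ in $A'$ has $u\le m$ and its centre in that item. If $a$ lies in another item of the same piece, then $d(b,a)=d(s,a)=u\vee d(s,a)$. Otherwise both distances are those of $d'$. So $(s,u)$ is still a gate.
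- *$b$ lies in a new piece.* Then $d(b,a)=d'(b,a)$, so a remote element stays remote. If $b$ has a gate $(s,u)$, then $u\not\le m$. By (1) we have $u\vee d(s,a)=u\vee d'(s,a)$, so $(s,u)$ is still a gate.
- *$b$ lies in a new item of a named piece $B$.* By Lemma 11, $b$ is remote from $A'$. Take the port $(s,u)\in Z_1$ given by the gate of its slot, or the port of $B$ itself if the slot is remote. For $a$ in $B$, equation (2) is inherited from $W_B$. For $a$ outside $B$, both sides equal $1$ by (1).

We have constructed a pump. Each item is entirely inside or outside each set flagged for $Z_1$, and the slots were filled according to colours. So these flags describe the actual classes of the ports in $Z_1$, and the vector of the pump is $N\vec h(\omega)$.

Thus every member of $\vec h(O)$ has a positive multiple that is the vector of a pump. Lemma 6 provides the required cone of $\pi(A,Z)$. ∎

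### 3.6 Building standard spaces

We first build a standard assembly that may have conflicts. We then remove the conflicts by exchanging items with those added in further rounds.

**Lemma 13.** Property (T) holds for $A$.

*Proof.* There are finitely many pieces $C$ of rare sort. For each of them, with sort τ, use (4) to choose items of $C$ that match the slots of $B_\tau$ bijectively, preserving weights and tags. Let $G_C$ be their union. Call an item *ordinary* if it lies neither in a named piece nor in any $G_C$. For every ready vector we have:

> (†) Every ordinary item has the weight and the tags of a slot of $B_\tau^+$, for some common τ.

For items in pieces of common sort, this follows from (4), because $\zeta'_\kappa$ is positive. The items of a rare piece $C$ outside $G_C$ are counted by $V_\kappa z_C$, so for them any common sort of kind κ will do.

An ordinary item therefore has no tag of level at most $m$. Such a tag lies within a single item and cannot occur in infinitely many pieces. Consequently, ordinary items gain no elements when $W'$ is attached.

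*A thick set of parameters.* In $A'$, additionally flag the centres of $Z_2$ and all tags, and guard every $G_C$. Let $x''$ be the resulting census. Let $\xi''$ be ξ with $x''$ in place of $x'$. Then ξ is a linear function of $\xi''$. Forgetting marks gives a linear map $g$ with $\pi(A)=g(\xi'')$.

Let $R$ be the set of standard vectors $(\bar x'',(\bar x_B),(\bar n_\tau),(\bar z_\kappa))$ satisfying these conditions.

1. The vector $\bar x''$ is the census of a standard imitation $A_0'$ of $A'$.
2. Each $\bar x_B$ is the census by colours of a standard space $B_0$ with the frame of $(B,Z_B)$.
3. We have $\bar n_\tau=n_\tau$ for rare τ and $\bar n_\tau\ge1$ for common τ. Moreover, $V_\kappa\bar z_\kappa\in Q_\kappa$ for each κ.
4. The items flagged by a named piece $B$ are counted, weight by weight, by the level-$m$ part of $\bar x_B$. The other items are counted, colour by colour, by the level-$m$ part of $\sum\bar n_\tau\hat\pi(B_\tau)+\sum V_\kappa\bar z_\kappa$.

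Each condition defines a set thick at $\xi''$. For the first, use (T) for $L'$. For the second, use (T) for $K$ with flagged ports. For the third, use (3) and the fact that all coordinates of $z_\kappa$ are infinite. The fourth is a system of linear equations satisfied by $\xi''$. By Lemma 6, $R$ is thick at $\xi''$.

*An assembly.* Let $y\in R$. Fill each $B_0$ with the items of $A_0'$ flagged $B$, preserving weights. For each rare piece $C$, fill a copy of its $B_\tau$ with the items flagged $G_C$. They match the slots, because imitation preserves finite counts.

Take $\bar n_\tau$ copies of each common $B_\tau$. For each κ, enlarge one of the copies of kind κ by a pump with vector $V_\kappa\bar z_\kappa$. By condition 4, we can fill these templates with the ordinary items of $A_0'$, preserving colours. Conflicts can occur only in these last templates. By imitation, the ordinary items of $A_0'$ satisfy (†) and gain no elements under pumping.

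*Removing the conflicts.* Let $w$ be a standard vector of the same dimension as $\xi''$, whose image under the map $\xi''\mapsto\xi$ is a ready member of $O$. Let $n$ be at least the number of ordinary items of $A_0'$. Perform $n$ rounds on the assembly, which is possible by Lemma 7.

Allot a separate round to each ordinary item $I$ of $A_0'$. In that round, choose by (†) a slot with the weight and the tags of $I$, and exchange $I$ with the item in that slot. The item $I$ fits its new slot, and so does the displaced item, by part 3 of Lemma 11.

The original templates of common sort now contain only new items, all from different rounds. A template added in a round contains new items from different copies of $W'$, and at most one ordinary item of $A_0'$. By part 4 of Lemma 11, none of these templates has a conflict. Part 1 covers the named pieces. Part 2, together with the guards on the sets $G_C$, covers the rare pieces.

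The exchanges preserve weights. We have therefore built a standard $L$-space with census $g(y+nNw)$.

*Thickness.* Let $X$ and $O''$ witness that $R$ is thick at $\xi''$. Shrink $O''$ so that it maps into $O$. Take a standard $y\in X$ and $w\in O''$. Applying the construction to a multiple of $w$ with a ready image gives an integer $N_w\ge1$ with this property: for every $y'\in R$, the vector $g(y'+nN_ww)$ is a standard census for all large $n$.

Choose a multiple $t_0$ of $N_w$ with $y+t_0w\in R$. Then $g(y+tw)$ is a standard census for all large multiples $t$ of $N_w$. So the preimage under $g$ of the set of standard censuses is thick at $\xi''$. Lemma 6 gives (T). ∎

This completes the proof of Proposition 1.

**Theorem 1.** The census problem is decidable for tame lattices, even when the lattice is part of the input.

*Proof.* Given $L$, $M$ and $X$, let $S$ be the arithmetic sentence stating that no $M$-weighted $L$-space has its census in $X$. Search in parallel for such a space and for a proof of $S$ in Peano arithmetic. If a proof is found, then $S$ is true.

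Suppose that there is no proof. By the completeness theorem, some model of Peano arithmetic satisfies $\neg S$, and so does an ω-saturated elementary extension of it. That extension contains an internal space $A$ with $\pi(A)\in X$. Both $X$ and the set of standard censuses are thick at $\pi(A)$, so they intersect. Hence the first search succeeds. ∎

Lemmas 2 and 3 now give the following result.

**Theorem 2.** If Δ has no zigzag, then DataSat(1-Loc-dFO, Δ) and DataSat(FO², Δ) are decidable over finite typed structures. This holds uniformly in Δ, and also with a Presburger constraint on the numbers $|P_\sigma|$ and $|f_i(A)|$.

## 4 Undecidability results

Let $i,j,k,l$ be a zigzag of Δ. We lay out the run of a two-counter machine along two alternating equivalences, an idea used in [17]. The case of two independent chains was proved undecidable for two-variable logic in [7]. We use the relations
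$$E_0={\sim_i},\qquad E_1={\sim_j},\qquad F_0={\sim_i}\cap{\sim_k},\qquad F_1={\sim_j}\cap{\sim_l}.$$
The first lemma shows that the dependencies leave enough freedom to interpret them.

**Lemma 14.** Every nonempty finite set of triples carries a data structure satisfying Δ in which:

- $E_0$ is agreement on coordinate 1, and $F_0$ is agreement on coordinates 1 and 3;
- $E_1$ is agreement on coordinate 2, and $F_1$ is agreement on coordinates 2 and 3.

*Proof.* Put $U_1=\mathrm{cl}(\{j,l\})$, $U_2=\mathrm{cl}(\{i,k\})$ and $U_3=\mathrm{cl}(\{i,j\})$. Let the distance between two triples be the join in $L_\Delta$ of the sets $U_n$, over the coordinates $n$ on which they differ. This defines an $L_\Delta$-space. The zigzag gives
$$i\in(U_2\cap U_3)\setminus U_1,\quad j\in(U_1\cap U_3)\setminus U_2,\quad k\in U_2\setminus U_3,\quad l\in U_1\setminus U_3,$$
from which the four assertions follow. ∎

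Consider a machine with two counters, whose transitions increment a counter, decrement it, or test it for zero. It is undecidable whether the halting state is reachable from the initial state with empty counters [18]. We assume that no transition enters the initial state.

Call the classes of $E_0\cap E_1$ *cells*. Unary predicates make each element either a *head* or a *token* of one of the counters. They also give it a parity in $\{0,1\}$ and an instruction, which is a transition or *halt*. The *state* of an instruction is the source of the transition, or the halting state. We impose the following conditions, for $\varepsilon\in\{0,1\}$.

1. Parity and instruction are constant on each cell, and each cell contains a head.
2. An $E_\varepsilon$-class contains at most one head of each parity, hence at most one cell of each parity. If it contains two cells, the one of parity $1-\varepsilon$ is called the *successor* of the other.
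3. Some cell has the initial state and no tokens. A cell carrying a transition has a successor, whose state is the target of the transition.
4. An $F_\varepsilon$-class contains at most one token for each counter and parity. Two distinct tokens of the same counter in such a class are called *ε-partners*.
5. Let a cell $C$ of parity ε carry a transition on counter $c$, and let $C'$ be its successor. Every token of $C\cup C'$ has an ε-partner, except for exactly one $c$-token of $C'$ in the case of an increment, and exactly one $c$-token of $C$ in the case of a decrement. In the case of a zero test, $C$ has no $c$-token.

We use auxiliary predicates to indicate which tokens have an ε-partner, and to copy the instruction of a cell of parity ε to its whole $E_\varepsilon$-class. The conditions then become a conjunction of sentences of the forms
$$\exists x\,\theta(x),\qquad\forall x\forall y\,(xEy\to\theta(x,y)),\qquad\forall x\,\big(\theta(x)\to\exists y\,(xEy\wedge\theta'(y))\big).$$
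Here $E$ is one of $E_0$, $E_1$, $F_0$, $F_1$ and $E_0\cap E_1$, and the formulas θ and θ′ are Boolean combinations of unary atoms and equalities. These sentences belong to FO². They can also be written in 1-Loc-dFO, by enclosing everything after the first quantifier in $\langle\!\langle\cdot\rangle\!\rangle^1_x$, since the view of $x$ preserves all comparisons with $x$.

**Lemma 15.** Conditions 1–5 have a model satisfying Δ if and only if the machine can reach its halting state.

*Proof.* Given a halting run, represent its configuration number $t\ge0$ by the triples
$$(\lfloor t/2\rfloor,\ \lceil t/2\rceil,\ \gamma).$$
Here γ is either the symbol *head* or a pair $(c,n)$, with $n$ between $1$ and the value of counter $c$. Give these triples the parity of $t$ and the instruction executed at step $t$. The structure provided by Lemma 14 satisfies all five conditions.

Conversely, in a model, the successor relation is a partial injection on cells. Start at an initial cell without tokens, and follow successors as long as the instruction is a transition. No transition enters the initial state, so no cell is visited twice. As the model is finite, we reach the instruction *halt*. Since $F_\varepsilon\subseteq E_\varepsilon$, the ε-partners form a matching between the tokens of a cell of parity ε and those of its successor. By condition 5, the numbers of tokens along the path follow the transitions. The path is therefore a halting run. ∎

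**Theorem 3.** If Δ has a zigzag, then DataSat(1-Loc-dFO, Δ) and DataSat(FO², Δ) are undecidable over finite typed structures. For FO², no additional binary relation is needed.
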